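# The Price of Fair Exploration: A Phase Transition at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups that share a bandit algorithm save on exploration, and dividing the savings fairly destroys part of them. Baek and Farias showed that with $G$ groups the Nash bargaining solution keeps a fraction of order at least $1/\sqrt G$, provided that all groups stand to gain comparable amounts. We determine the worst case without this proviso. Suppose that the suboptimality gaps of an arm differ across groups by a factor of at most $\kappa$. As $G$ grows, the worst-case fraction kept tends to $1+\kappa-\kappa^2$ if $\kappa$ is below the golden ratio $\varphi$. It is asymptotic to $\varphi\log\varphi/\log G$ at $\kappa=\varphi$, and it has order $G^{-\log_\kappa(\kappa-1/\kappa)}$ above $\varphi$. One formula gives the answer for all $G$ and $\kappa$, up to a universal constant. We also find the exact worst case for every pattern of shared arms. Finally, we show that the Kalai–Smorodinsky solution has no such transition, and that in linear contextual bandits two groups suffice to lose almost all of the savings.

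**Keywords:** bandits; price of fairness; Nash bargaining solution; lower bounds; phase transition

## 1. Introduction

When several groups need to learn about the same action, one set of trials serves them all. It is cheapest to assign those trials to the group that loses least from them. A fair policy moves some of them to other groups, where they cost more. This paper studies how large the resulting loss can be. Two settings illustrate the features that turn out to matter.

**Treatments with Eligibility Restrictions.** Patient groups may have different standards of care and overlapping lists of admissible treatments. An inferior drug is then a small step down for one group and a larger one for another. A trial designer might hope that fairness is cheap when these steps are within, say, a factor of two.

**Catalogs Shared Across Markets.** A platform may offer some products everywhere and others in only a few markets. It knows this pattern before it knows any demand. It would like to know what the pattern alone implies about the cost of fair experimentation.

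### 1.1. Gaps, Topology and the Price of Fairness

We work in the grouped bandit model of Baek and Farias (2024). A group's *gain* is the regret it would incur by learning alone, minus its regret under the joint policy. A regret-optimal policy maximizes the sum of the gains, and we call this sum SYSTEM. The Nash solution maximizes their product, and we call the resulting sum FAIR. The price of fairness is $\mathrm{PoF}=1-\mathrm{FAIR}/\mathrm{SYSTEM}$. Baek and Farias prove that

$$\frac{\mathrm{FAIR}}{\mathrm{SYSTEM}}\ \ge\ r\,\frac{2\sqrt G-1}{G},\tag{1}$$

where $r\le 1$ is the ratio of the smallest to the largest of the groups' best possible gains.

They ask whether this bound can be improved, for instance on particular topologies. They also ask what happens under the Kalai–Smorodinsky axioms, and whether a bound holds for all linear contextual instances. We answer these questions. Our main results replace $r$, which can be arbitrarily small, with two primitives of the instance: the ratio $\kappa$ between different groups' gaps on the same arm, and the pattern of access to arms.

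### 1.2. Contributions

- *A Phase Transition at the Golden Ratio.* We determine the worst-case value of SYSTEM/FAIR for all $G$ and $\kappa$, up to a universal constant (Theorem 1). As $G$ grows, it is bounded for $\kappa<\varphi$, logarithmic for $\kappa=\varphi$, and polynomial for $\kappa>\varphi$. We obtain the exact limit in the first case, the leading constant in the second, and the exponent in the third. Even when all gaps are within a factor of two, the Nash solution may keep a fraction of only about $G^{-0.585}$.
- *The Exact Price of a Topology.* For each pattern of shared arms, the worst-case price of fairness is exactly $1-1/\tau$, where $\tau$ is a combinatorial invariant of the pattern (Theorem 2).
- *Tightness of the Existing Bound.* When $G$ is a perfect square, even the constant in (1) cannot be improved (Proposition 3).
- *No Bound for Linear Contextual Bandits.* With two groups, two dimensions and any fixed $r<1$, the price of fairness can be arbitrarily close to one (Theorem 3).
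- *A Reversal for Max-Min Fairness.* The Kalai–Smorodinsky solution keeps a fraction at least $1/(1+\kappa^2)$ for every $G$, which is tight within a factor of four (Proposition 4). For each fixed $\kappa\ge\varphi$, its worst case is therefore better than that of the Nash solution by an unbounded factor.

### 1.3. Simple Instance

We measure pulls and regret in units of $2\log T$. Ruling out an arm with gap $\Delta$ then takes $1/\Delta^2$ pulls and costs $1/\Delta$.

**Example 1 (3-group chain).** Groups A, B and C each have a private optimal arm. Arm 1 has gap $1$ for A and gap $2$ for B. Arm 2 has gap $1/22$ for B and gap $1/11$ for C.

A regret-optimal policy explores arm 1 with A and arm 2 with B. The gains are $(0,\tfrac12,11)$. In the Nash solution, B takes over all of arm 1, and C compensates B by taking over a share $7/44$ of arm 2. The gains become $(1,2,4)$. Thus C pays for A's relief although the two share no arm, and part of the payment is lost at each step.

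With gap ratio $\kappa$, a group that takes over an entire arm ends up worse off than it would be alone. The deficit is $\kappa-1/\kappa$ per unit of relief, and the next group in the chain must cover it. Deficits shrink along the chain if $\kappa-1/\kappa<1$ and grow if $\kappa-1/\kappa>1$. The boundary is the golden ratio.

### 1.4. Related Literature

The closest work is Baek and Farias (2024), which introduces the model and a policy that attains the Nash solution. Besides (1), they prove $\mathrm{PoF}\le1/2$ when each arm is either private or common to all groups. They also observe numerically that the price grows on a star-shaped "Skewed" family. Our lower bound attaches such a star to a long chain.

Bound (1) comes from the analysis of general convex utility sets by Bertsimas et al. (2011). Cao et al. (2023) make that analysis tight for every vector of maximum utilities. These results do not identify which utility sets a bandit can produce. In a bandit, one gap ratio fixes both the efficiency of a transfer and its capacity relative to the donor's own savings. This coupling produces our phase transition.

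Blanchard and Goyal (2025) study the largest group regret in the same model. Sarkar et al. (2026) study a different price of fairness, defined through generalized-mean regret. Raghavan et al. (2018) show that one group can harm another at a finite horizon. The harm in our Section 5 persists asymptotically.

Two of our tools have antecedents elsewhere. Weighting nodes to certify a bound is standard for flows with losses (Goldberg et al. 1991). The invariant $\tau$ is a connected variant of the Grundy transversal number of Brešar et al. (2016).

### 1.5. Roadmap of Paper

- Section 2 recalls the model and rewrites it as a network of transfers.
- Section 3 states and proves the phase transition.
- Section 4 treats topology and the tightness of (1).
- Section 5 treats linear contextual bandits.
- Section 6 discusses max-min fairness and concludes. Deferred proofs are in the appendices.

## 2. The Bargaining Problem as a Network of Transfers

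### 2.1. Grouped $K$-armed Bandit Model

There are $G\ge2$ groups and finitely many arms. Rewards are Gaussian with unit variance and distinct means $\theta(a)\in(0,1)$. Groups arrive i.i.d. with positive probabilities, and group $g$ can be served only with arms in $\mathcal A^g$. Let $\mathcal G_a$ be the set of groups with access to arm $a$. The arm is *private* if $|\mathcal G_a|=1$ and *shared* if $|\mathcal G_a|\ge2$. The family $(\mathcal G_a)_a$ is the *topology*.

Write $\mathrm{OPT}(g)=\max_{a\in\mathcal A^g}\theta(a)$ and $\Delta^g(a)=\mathrm{OPT}(g)-\theta(a)$. Let $\mathcal A^g_{\rm sub}$ be the arms in $\mathcal A^g$ with positive gap, and let $\mathcal A_{\rm sub}$ be the arms that are optimal for no group. For $a\in\mathcal A_{\rm sub}$, put $\delta(a)=\min_{g\in\mathcal G_a}\Delta^g(a)$. An instance $\mathcal I$ has *gap ratio at most $\kappa$* if

$$\Delta^g(a)\le\kappa\,\delta(a)\qquad\text{for all }a\in\mathcal A_{\rm sub},\ g\in\mathcal G_a .$$

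A policy is *consistent* if its regret is $o(T^b)$ on every instance, for every $b>0$. Let $R^g_T$ be the regret of group $g$, and let $\tilde R^g_T$ be its regret under an asymptotically optimal policy run on that group alone. The gain of $g$ is $\liminf_T(\tilde R^g_T-R^g_T)/(2\log T)$. The factor 2 is a normalization that affects no ratio below.

### 2.2. Background: The Nash Solution

A *split* $q$ assigns to each $a\in\mathcal A_{\rm sub}$ a probability vector $(q^g(a))_{g\in\mathcal G_a}$. Define

$$u_g(q)=\sum_{a\in\mathcal A^g_{\rm sub}}\frac1{\Delta^g(a)}-\sum_{a\in\mathcal A^g\cap\mathcal A_{\rm sub}}q^g(a)\frac{\Delta^g(a)}{\delta(a)^2}.$$

As usual in bargaining, we consider only instances in which some split gives every group a positive gain. We use the following results.

**Fact 1** (Baek and Farias 2024, Sections 3 and 4.1). *The gain vector of any consistent policy is at most $u(q)$, coordinatewise, for some split $q$. The regret-optimal policy KL-UCB has total gain $\max_q\sum_gu_g(q)$. The Nash solution PF-UCB has gain vector $u(q^*)$, where $q^*$ maximizes $\sum_g\log u_g(q)$.*

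We call $q^*$ a *Nash split*. The vector $u(q^*)$ is unique by strict concavity. Thus $\mathrm{SYSTEM}=\max_q\sum_g u_g(q)$ and $\mathrm{FAIR}=\sum_gu_g(q^*)$. We study

$$\rho(\mathcal I)=\frac{\mathrm{SYSTEM}}{\mathrm{FAIR}}=\frac1{1-\mathrm{PoF}(\mathcal I)} .$$

Let $s^g=\max\{u_g(q):u(q)\ge0\}$ and $r(\mathcal I)=\min_gs^g/\max_gs^g$. Appendix A.2 checks that this agrees with the original definition in terms of policies.

### 2.3. Links

Fix a total order of the groups along which $\mathrm{OPT}$ is nondecreasing. The *explorer* of $a\in\mathcal A_{\rm sub}$ is the lowest group in $\mathcal G_a$. Each other group $g\in\mathcal G_a$ defines a *link* $e=(g,a)$. Its *donor* is $g(e)=g$, and its *recipient* $h(e)$ is the explorer of $a$. Its *weight*, *ratio* and *share* are

$$\sigma_e=\frac1{\Delta^g(a)},\qquad t_e=\frac{\Delta^g(a)}{\delta(a)}\ge1,\qquad q_e=q^g(a).$$

The shares are nonnegative and sum to at most one on each arm. Let $f_g=\sum_{a\in\mathcal A^g_{\rm sub}\setminus\mathcal A_{\rm sub}}1/\Delta^g(a)$, and let $\mathbf 1_g$ be the unit vector of group $g$. The explorer's gain from arm $a$ is $\sum_e q_e/\delta(a)=\sum_e\sigma_eq_et_e$, summed over the links of $a$. Hence

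$$u(q)=f+\sum_e\sigma_e\Big[(1-q_et_e^2)\,\mathbf 1_{g(e)}+q_et_e\,\mathbf 1_{h(e)}\Big].\tag2$$

Summing the coordinates gives

$$\mathrm{SYSTEM}=\sum_gf_g+\sum_e\sigma_e,\qquad \sum_gu_g(q)=\mathrm{SYSTEM}-\sum_e\sigma_eq_et_e(t_e-1).\tag3$$

**Lemma 1.** *Let $q$ be a split with $u=u(q)>0$.*

*(a) If $q$ is a Nash split and $q_e>0$, then $u_{g(e)}\ge t_eu_{h(e)}$.*

*(b) If $q$ is a Nash split and the link shares on the arm of $e$ sum to less than one, then $u_{g(e)}\le t_eu_{h(e)}$.*

*(c) If $u_{g(e)}=t_eu_{h(e)}$ on every link, then $q$ is a Nash split.*

*Proof.* The objective $\sum_g\log u_g$ is concave in the shares. By (2), its derivative in $q_e$ is $\sigma_et_e\big(1/u_{h(e)}-t_e/u_{g(e)}\big)$. In (a) the share can be decreased, in (b) it can be increased, and in (c) the gradient vanishes. ∎

Our constructions use real means that may coincide, with a unique optimal arm for each group. The next lemma, proved in Appendix A.1, shows that this is harmless.

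**Lemma 2.** *At such an instance, $\rho$ and $r$ are continuous in the means. Their values can be approached by instances with the same topology and distinct means in $(0,1)$, while preserving any bound $\kappa>1$ on the gap ratio.*

## 3. The Phase Transition

Let $\rho(G,\kappa)$ be the supremum of $\rho(\mathcal I)$ over instances with $G$ groups and gap ratio at most $\kappa>1$. Define

$$\beta=\kappa-\frac1\kappa,\qquad \alpha=\log_\kappa\beta<1,\qquad W_\kappa(x)=1+(\kappa-1)\frac{x^\alpha-1}{\kappa^\alpha-1}.$$

The exponent $\alpha$ has the sign of $\kappa-\varphi$, where $\varphi=(1+\sqrt5)/2$. At $\kappa=\varphi$ we use the limit $W_\varphi(x)=1+(\varphi-1)\log_\varphi x$.

**Theorem 1.** *For every $G\ge2$ and $\kappa>1$,*

$$\tfrac1{13}W_\kappa(G)\ \le\ \rho(G,\kappa)\ \le\ W_\kappa(G).$$

*Moreover, for fixed $\kappa$ and $G\to\infty$:*

*(i) If $\kappa<\varphi$, then $\rho(G,\kappa)\to1/(1+\kappa-\kappa^2)$. That is, the worst-case price of fairness tends to $\kappa(\kappa-1)$.*

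*(ii) If $\kappa=\varphi$, then $\rho(G,\kappa)\sim\log G/(\varphi\log\varphi)$.*

*(iii) If $\kappa>\varphi$, then $\rho(G,\kappa)=\Theta(G^{\alpha})$.*

For example, $\alpha\approx0.585$ at $\kappa=2$ and $\alpha\approx0.893$ at $\kappa=3$.

We first prove the upper bound by weighting each group according to how much less it gains than the groups that support it. We then build instances on which the weights are tight along every link.

### 3.1. Upper Bound

The argument depends on the topology through one number.

**Definition 1.** A *cascade* is a sequence of distinct groups $g_1,\dots,g_k$ with the following property. For each $i\ge2$, some arm $a_i$ is available to $g_i$ and to an earlier group of the sequence, but to no later one. Let $\tau\le G$ be the maximum length of a cascade.

**Proposition 1.** *Let $\mathcal I$ have gap ratio at most $\kappa$. Let $W:[1,\infty)\to[1,\infty)$ be nondecreasing and concave, and suppose that*

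$$W(tx)\ge\Big(t-\frac1t\Big)W(x)+\frac1t\qquad\text{for all }x\ge1,\ 1\le t\le\kappa.\tag4$$

*Then $\rho(\mathcal I)\le W(\tau)$.*

*Proof.* Let $q$ be a Nash split, $u=u(q)$ and $F=\sum_gu_g$. Draw an arc from $g(e)$ to $h(e)$ whenever $q_e>0$. Let $S_g$ be the set of groups reachable from $g$, including $g$ itself.

Arcs go downward in the order of groups. List $S_g$ from highest to lowest. Every member after the first is the recipient of a link from an earlier member. It is the explorer of that link's arm, so no later member has access to the arm. The list is therefore a cascade, and $|S_g|\le\tau$.

Define $U_h=\max\{u_g:h\in S_g\}$, $x_h=U_h/u_h\ge1$ and $w_h=W(x_h)\ge1$. Then

$$\sum_hU_h\le\sum_g|S_g|\,u_g\le\tau F.\tag5$$

Consider a link with $q_e>0$, donor $g$ and recipient $h$. We have $U_h\ge U_g$ by definition, and $u_h\le u_g/t_e$ by Lemma 1(a). So $x_h\ge t_ex_g$, and (4) gives

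$$t_ew_h-(t_e^2-1)w_g\ge1 .$$

Taking the inner product of (2) with $w$ now yields

$$\begin{aligned}\sum_gw_gu_g&=\sum_gw_gf_g+\sum_e\sigma_e\Big[(1-q_e)w_{g(e)}+q_e\big(t_ew_{h(e)}-(t_e^2-1)w_{g(e)}\big)\Big]\\&\ge\sum_gf_g+\sum_e\sigma_e=\mathrm{SYSTEM}.\end{aligned}$$

Divide by $F$, and apply Jensen's inequality with probabilities $u_g/F$. By (5),

$$\rho(\mathcal I)\le\sum_g\frac{u_g}FW(x_g)\le W\Big(\sum_g\frac{U_g}F\Big)\le W(\tau).\qquad∎$$

**Lemma 3.** *The function $W=W_\kappa$ satisfies the hypotheses of Proposition 1, with equality in (4) at $t=\kappa$. In addition, $W(x)\le x$ for $x\ge\kappa$, and $W(tx)\ge t^\alpha W(x)$ for $x\ge1$ and $1\le t\le\kappa$.*

*Proof.* The derivative of $W$ is a positive multiple of $x^{\alpha-1}$, so $W$ is increasing and concave. Since $W(1)=1$ and $W(\kappa)=\kappa$, concavity gives $W(t)\ge t$ on $[1,\kappa]$ and $W(x)\le x$ on $[\kappa,\infty)$. Direct substitution, including at $\alpha=0$, shows that

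$$W(tx)=W(t)+t^\alpha\big(W(x)-1\big).\tag6$$

The function $t^{\alpha-1}+t^{-2}$ is decreasing and equals 1 at $t=\kappa$. Hence $t^\alpha\ge t-1/t$ on $[1,\kappa]$. Therefore

$$W(tx)\ge t+\Big(t-\frac1t\Big)\big(W(x)-1\big),$$

which is (4). Both estimates are equalities at $t=\kappa$. The last claim follows from (6) and $W(t)\ge t\ge t^\alpha$. ∎

### 3.2. Matching Instances

A *broom* has $n\ge1$ *leaves* at level 0 and one *hub* at each of the levels $1,\dots,L$. Every group has a private optimal arm. Hub 1 shares a separate arm with each leaf, and hub $j\ge2$ shares one arm with hub $j-1$. All links point down one level and have ratio $\kappa$. The links leaving hub $j$ have total weight $\sigma_j$, divided equally among the leaves when $j=1$.

Any positive weights can be realized. Give the leaves optimal mean zero and work upward. For a link of weight $\sigma_e$, set $\delta=1/(\kappa\sigma_e)$. Place the shared arm's mean $\delta$ below the recipient's optimum, and the donor's optimum $(\kappa-1)\delta$ above the recipient's optimum. The two gaps are then $\delta$ and $\kappa\delta$.

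**Proposition 2.** *For all $n,L\ge1$ there is a broom with*

$$\rho(\mathcal I)\ \ge\ \frac{n\,W_\kappa(\kappa^L)}{n+\kappa^{L+1}/(\kappa-1)}.\tag7$$

*Proof.* Define

$$y_1=\frac n\kappa,\qquad y_{j+1}=\beta y_j+\kappa^{j-1}\quad(1\le j<L).$$

Take $\sigma_j=y_j$ for $j<L$, and $\sigma_L=\kappa^L+\kappa^2y_L$. Give every link leaving hub $j$ the share $y_j/\sigma_j\in(0,1]$.

By (2), each leaf gains $\kappa y_1/n=1$. Hub $j<L$ gains

$$(1-\kappa^2)y_j+\kappa y_{j+1}=\kappa^j,$$

because $\kappa\beta=\kappa^2-1$. Hub $L$ gains $\sigma_L-\kappa^2y_L=\kappa^L$. Every donor thus gains exactly $\kappa$ times as much as its recipient. By Lemma 1(c) this is a Nash split, and

$$\mathrm{FAIR}=n+\sum_{j=1}^L\kappa^j\le n+\frac{\kappa^{L+1}}{\kappa-1}.$$

Since $y_j\ge(n/\kappa)\beta^{j-1}$, we also have

$$\mathrm{SYSTEM}=\sum_j\sigma_j\ge nB_L,\qquad\text{where } B_L=\frac1\kappa\sum_{i=0}^{L-2}\beta^i+\kappa\beta^{L-1}.$$

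Here $B_1=\kappa$ and $B_{L+1}=\beta B_L+1/\kappa$. By the equality case of Lemma 3, $W_\kappa(\kappa^L)$ has the same initial value and recurrence. So $B_L=W_\kappa(\kappa^L)$. ∎

*Proof of Theorem 1.* Write $W=W_\kappa$. The upper bound follows from Proposition 1, Lemma 3 and $\tau\le G$. For $\kappa<\varphi$ we have $\alpha<0$, so $W$ increases to

$$1+\frac{\kappa-1}{1-\beta}=\frac1{1+\kappa-\kappa^2}.\tag8$$

For (i) and (ii), apply (7) with $L=\lfloor\log_\kappa(G/\log G)\rfloor$ and $n=G-L$. Then $\kappa^L=o(n)$, so $\rho(G,\kappa)\ge(1-o(1))W(\kappa^L)$. For $\kappa<\varphi$, this tends to the limit (8). For $\kappa=\varphi$, it is asymptotic to $W(G)$ because $\log\kappa^L\sim\log G$. Since $\varphi-1=1/\varphi$, both claims follow.

It remains to prove the uniform lower bound, which implies (iii). As $\rho\ge1$, we may assume $W(G)>13$. Then $\kappa\ge3/2$, since (8) is less than 4 for smaller $\kappa$. Set $L=\lceil\log_\kappa G\rceil$.

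We claim that $L\le G/2$. Otherwise $L\ge2$, so $G>\kappa$ and $G\ge W(G)>13$. We would also have $(3/2)^{\lfloor G/2\rfloor}\le\kappa^{L-1}<G$, which is false for every $G\ge14$.

Thus $n=G-L\ge G/2$. Write $\kappa^L=tG$ with $1\le t<\kappa$. Since $\kappa/(\kappa-1)\le3$, the denominator of (7) is at most $n+3tG\le7tn$. By Lemma 3,

$$\rho(G,\kappa)\ge\frac{t^{\alpha-1}}7W(G)\ge\frac{\kappa^{\alpha-1}}7W(G)=\frac{1-\kappa^{-2}}7W(G)\ge\frac5{63}W(G)\ge\frac{W(G)}{13}.\qquad∎$$

**Remark 1 (All gaps on one scale).** Theorem 1 still holds if *all* positive gaps of the instance must lie within a factor $\kappa$ of each other. Only the lower bound needs an argument. Give level $j$ the optimal mean $j(\kappa-1)$. Replace each link $e$ by $\lceil m\kappa\sigma_e\rceil$ parallel arms, each with gaps $1$ and $\kappa$. By (2), this bundle acts as one link of weight $\lceil m\kappa\sigma_e\rceil/\kappa$. After division by $m$, these weights tend to $\sigma_e$ as $m\to\infty$, so $\rho$ tends to its value on the broom. The perturbation in Appendix A.1 preserves the stronger restriction.

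## 4. Topology and Asymmetry

### 4.1. The Exact Price of a Topology

We now fix the topology and leave the means unrestricted.

**Theorem 2.** *Every instance satisfies $\mathrm{PoF}(\mathcal I)\le1-1/\tau$. For every topology in which each group has a private arm and a shared arm,*

$$\sup_\theta\ \mathrm{PoF}(\mathcal I)=1-\frac1\tau .$$

The upper bound is Proposition 1 with $W(x)=x$, which satisfies (4) for every $\kappa$. For the lower bound, we place the groups of a longest cascade on widely separated scales. The first group holds almost all of SYSTEM. The Nash solution leaves it a $1/\tau$ fraction, and almost all of the rest is lost in transfers. The proof is in Appendix B.

The theorem has three immediate consequences.

- If the shared arms have $m$ distinct sets $\mathcal G_a$, then $\mathrm{PoF}\le m/(m+1)$ for any number of groups. Indeed, the sets $\mathcal G_{a_i}$ in a cascade are distinct, since $g_i$ belongs to $\mathcal G_{a_i}$ and to no earlier one. Hence $\tau\le m+1$.
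- The bound $1/2$ of Baek and Farias is the case $m=1$, and it is tight for every $G$.
- If every shared arm belongs to two groups and the resulting graph is connected, growing a spanning tree gives $\tau=G$. Even a path of groups can therefore have a price of fairness arbitrarily close to $1-1/G$.

### 4.2. Tightness of the Existing Bound

The next construction realizes, within a bandit, the extremal behavior that Bertsimas et al. (2011) found for general utility sets.

**Proposition 3.** *Let $G=k^2$ with $k\ge2$. There is a sequence of instances with $r\to1$ and $\mathrm{FAIR}/\mathrm{SYSTEM}\to(2\sqrt G-1)/G$.*

*Proof.* Take $k$ donors with private optimal mean $k-1$, and $k^2-k$ recipients with private optimal mean $0$. Each donor $g$ and recipient $h$ share their own arm of mean $-1$. Every link has weight $1/k$ and ratio $k$, so

$$u_g=k-1-k\sum_hq_{gh},\qquad u_h=\sum_gq_{gh}.$$

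A donor's best gain is $k-1$. Its gain is nonnegative exactly when $\sum_hq_{gh}\le(k-1)/k$. So a recipient's best gain is also $k-1$, and $r=1$.

The uniform shares $q_{gh}=(k-1)/k^3$ give $u_g=(k-1)/k$ and $u_h=(k-1)/k^2$. This is a Nash split by Lemma 1(c). Hence $\mathrm{FAIR}=(k-1)(2k-1)/k$, while $\mathrm{SYSTEM}=k(k-1)$. Lemma 2 completes the proof. ∎

## 5. Extension to Grouped Linear Contextual Bandits

In the linear model, arms are vectors in $\mathbb R^d$ with means $\langle a,\theta\rangle$, and each context has an action set that spans $\mathbb R^d$. Baek and Farias (2024, Section 5.3) extend (1) to instances where the regret-optimal policy gives every group a nonnegative gain. They leave open the problem of bounding the price without this assumption. We show that no nontrivial bound in terms of $G$, $d$ and $r<1$ is possible.

**Theorem 3.** *For all $0<\varepsilon<r<1$, there is an instance with $G=d=2$ and $r(\mathcal I)=r$ such that*

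$$\mathrm{SYSTEM}=1+\frac{1-r}\varepsilon,\qquad \mathrm{FAIR}=\frac{1+r}{2r}.$$

*Hence $\mathrm{PoF}\to1$ as $\varepsilon\to0$. Under a regret-optimal policy, one group asymptotically incurs $r/\varepsilon$ times the regret it would incur alone.*

*Proof.* Let $\theta=(1,0)$, and take the arms

$$a_0=(1,0),\qquad a_1=(0,1),\qquad a_2=(1-\varepsilon,\sqrt{r\varepsilon}).$$

Group $g\in\{1,2\}$ has a single context, with action set $\{a_0,a_g\}$. Arm $a_0$ is optimal for both groups.

Suppose that group $g$ pulls $a_g$ an expected $2Q_g\log T$ times. Put $I_1=Q_1$ and $I_2=r\varepsilon Q_2$. The two regrets are then $I_1$ and $I_2/r$.

The parameters that preserve the mean of $a_0$ have the form $(1,z)$. Arm $a_1$ beats $a_0$ when $z>1$, and $a_2$ does so when $z>\sqrt{\varepsilon/r}$. Consistency asymptotically requires $(I_1+I_2)z^2\ge1$ for each such $z$, and these constraints can be met with arbitrarily small excess regret. Both facts are stated in Appendix A.2.

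It follows that the groups' regrets when alone are $1$ and $1/\varepsilon$. Together they need $I_1+I_2\ge r/\varepsilon$. Writing $x=I_1$, the Pareto frontier of the gains is

$$\{(1-x,\ x/r):0\le x\le r/\varepsilon\}.$$

Both gains are nonnegative exactly when $x\le1$. So $(s^1,s^2)=(1,1/r)$ and $r(\mathcal I)=r$. The product is maximized at $x=1/2$, and the sum is uniquely maximized at $x=r/\varepsilon$. Substitution gives the claims. ∎

In this example, every policy that harms neither group has total gain at most $1/r$. The loss therefore applies to any individually rational notion of fairness.

## 6. Discussion and Conclusion

### 6.1. Alternative Fairness Notions

We return to $K$-armed bandits. Call a split *max-min* if it maximizes $\min_gu_g(q)/s^g$. This is the criterion of Kalai and Smorodinsky (1975), and it includes their solution's lexicographic refinement. For general utility sets with $r=1$, it keeps a fraction of order $1/G$ in the worst case, against $1/\sqrt G$ for the Nash solution (Bertsimas et al. 2011). For bandits with a fixed gap ratio $\kappa\ge\varphi$, the ranking is reversed.

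**Proposition 4.** *If the gap ratio is at most $\kappa$, every max-min split satisfies $u_g\ge s^g/(1+\kappa^2)$ for all $g$. In particular, $\sum_gu_g\ge\mathrm{SYSTEM}/(1+\kappa^2)$. For every $G\ge\kappa^2+2$, there are such instances on which the fraction kept is arbitrarily close to $4/(3+\kappa^2)$.*

*Proof.* On each shared arm in $\mathcal A_{\rm sub}$, divide a total share of $1/(1+\kappa^2)$ equally among the links. Each donor gains at least $\sigma_e/(1+\kappa^2)$ from this arm, and under no split can it gain more than $\sigma_e$ from it. The explorer gains $1/((1+\kappa^2)\delta(a))$, and it can never gain more than $1/\delta(a)$. Summing over arms and adding $f_g\ge0$ gives $u_g\ge s^g/(1+\kappa^2)$. A max-min split satisfies the same bound. The split with all link shares zero has nonnegative gains, so $\mathrm{SYSTEM}\le\sum_gs^g$. This proves the first two claims.

For the last claim, take a broom with $L=2$, $n=G-2\ge\kappa^2$, $\sigma_1=1/\kappa$ and $\sigma_2=1$. Let $p$ be the share of the top link, and let $q_1,\dots,q_n$ be the other shares. The gains of hub 2, hub 1 and leaf $i$ are

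$$v_2=1-\kappa^2p,\qquad v_1=\kappa p+\frac1\kappa-\frac\kappa n\sum_iq_i,\qquad \ell_i=\frac{q_i}n .$$

Their best values, subject to nonnegativity, are $1$, $2/\kappa$ and $1/n$. Every split satisfies

$$v_2+\kappa v_1+\kappa^2\sum_i\ell_i=2.$$

So the max-min value is at most $\lambda=2/(3+\kappa^2)$, with equality only at the gain vector $\lambda s$. This vector is attained by $p=(1-\lambda)/\kappa^2$ and $q_i=\lambda$. Its total is $2\lambda(1+1/\kappa)=2\lambda\,\mathrm{SYSTEM}$. Appendix A.1 shows that this ratio is approached by instances with distinct means. ∎

**Remark 2 (Bounded asymmetry and bounded gap ratio).** The Nash product is at least the product of the max-min gains. By the inequality of arithmetic and geometric means,

$$\mathrm{FAIR}\ge\frac{G\min_gs^g}{1+\kappa^2}\ge\frac{r}{1+\kappa^2}\,\mathrm{SYSTEM}.$$

So the factor $1/\sqrt G$ in (1) can be replaced by a constant when $\kappa$ is bounded. In particular, $r\to0$ on the worst instances of Theorem 1(ii) and (iii).

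### 6.2. Conclusion and Future Directions

The Nash solution loses most of the benefit of shared learning only when two conditions hold together. The topology must contain a long cascade, and the gap ratio must be near or above the golden ratio. If the cascades are short, or the gap ratio stays bounded away from $\varphi$ from below, the price of fairness stays away from one for any number of groups.

Three questions remain. We have not found the leading constant in Theorem 1(iii). Our threshold uses the quadratic divergence of Gaussian rewards, and other reward families may have other thresholds. Finally, Proposition 4 concerns the max-min point of each instance. We have not constructed a single policy that attains this point on all instances, and its efficiency guarantee is a reason to do so.

## References

Baek J, Farias VF (2024) Fair exploration via axiomatic bargaining. *Management Science*, doi:10.1287/mnsc.2022.01985. Section numbers refer to arXiv:2106.02553.

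Bertsimas D, Farias VF, Trichakis N (2011) The price of fairness. *Operations Research* 59(1):17–31.

Blanchard M, Goyal V (2025) Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.

Brešar B, Henning MA, Rall DF (2016) Total dominating sequences in graphs. arXiv:1601.07525.

Cao Y, Ding Y, Granot D (2023) Tight bounds for the price of fairness. arXiv:2311.18339.

Goldberg AV, Plotkin SA, Tardos É (1991) Combinatorial algorithms for the generalized circulation problem. *Mathematics of Operations Research* 16(2):351–381.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35(3):715–743.

Hao B, Lattimore T, Szepesvári C (2020) Adaptive exploration in linear contextual bandit. *AISTATS*, 3536–3545.

Kalai E, Smorodinsky M (1975) Other solutions to Nash's bargaining problem. *Econometrica* 43(3):513–518.

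Raghavan M, Slivkins A, Vaughan JW, Wu ZS (2018) The externalities of exploration and how data diversity helps exploitation. *COLT*, 1724–1738.

Sarkar D, Dutta S, Ray Chowdhury S (2026) Price of fairness in bandits: A tight minimax characterization. arXiv:2607.13402.

## Appendix A. Proof Preliminaries

### A.1. Proof of Lemma 2

Small changes in the means leave all optimal arms unchanged. So $u(q)$ is jointly continuous in the means and in $q$, and $q$ ranges over a fixed compact set. This makes SYSTEM continuous.

The Nash gain vector is the unique maximizer of the continuous function $\prod_g\max\{u_g,0\}$. Along a convergent sequence of means, every limit point of maximizers is a maximizer. Hence FAIR is continuous.

Each $s^g$ is upper semicontinuous by compactness. For lower semicontinuity, mix a split that attains $s^g$ with a small amount of a split whose gains are all positive. The mixture keeps nonnegative gains under small changes in the means. Thus $s^g$ and $r$ are continuous. It also follows that $\min_g u_g/s^g$ is jointly continuous, so max-min gain vectors converge whenever the limiting one is unique.

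Now lower every mean in $\mathcal A_{\rm sub}$ by a small $\eta>0$. This strictly decreases every gap ratio that exceeds one, so all ratios become less than $\kappa$. A sufficiently small further perturbation makes the means distinct and keeps the ratios below $\kappa$. Finally, an increasing affine map places the means in $(0,1)$. It multiplies all gains by a common constant and changes none of the ratios. ∎

### A.2. Achievable Gains

This subsection applies to both models, when each group has one finite action set with a unique optimal arm. Let $\mu$ be the vector of means. Call another mean vector $\mu'$ of the model *confusing* if it agrees with $\mu$ on all $\mu$-optimal arms, but makes one of them suboptimal for a group for which it was optimal. The change-of-measure bound (Graves and Lai 1997, Hao et al. 2020) states that every consistent policy satisfies

$$\liminf_{T\to\infty}\sum_a\frac{\mathbb E[N_T(a)]}{2\log T}\big(\mu'(a)-\mu(a)\big)^2\ge1\qquad\text{for every confusing }\mu',$$

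where $N_T(a)$ counts the pulls of $a$. We need only a converse at one fixed instance, which has a short proof of a standard kind.

**Lemma 4.** *Let $Q^g(a)\ge0$ be given for each arm $a$ that is suboptimal for $g$, and let $Q(a)=\sum_gQ^g(a)$. Suppose that $\sum_aQ(a)(\mu'(a)-\mu(a))^2\ge1$ for every confusing $\mu'$. Then for every $\eta>0$ there is a consistent policy that satisfies, under $\mu$,*

$$\limsup_{T\to\infty}\frac{R^g_T}{2\log T}\le\sum_aQ^g(a)\Delta^g(a)+\eta\qquad\text{for all }g.$$

*Proof.* At time $t$, the arriving group $g$ pulls a $\mu$-suboptimal arm $a$ that it has pulled fewer than $2Q^g(a)\log t$ times, if one exists. Otherwise it pulls its $\mu$-optimal arm. An *alarm* occurs when some arm with $n$ samples has empirical mean more than $Cn^{-1/3}$ from $\mu(a)$. After an alarm, the policy restarts with UCB, treating the arms as unrelated. UCB has regret $O(\log T)$ on every instance.

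Under $\mu$, the probability of an alarm is at most $2K\sum_n\exp(-C^2n^{1/3}/2)$, where $K$ is the number of arms. This tends to zero as $C\to\infty$. A large $C$ therefore gives the regret bound.

For consistency, fix any $\mu'$. If every group's $\mu$-optimal arm remains optimal, the regret is $O(\log T)$. Otherwise it suffices to show that the probability of no alarm by time $t$ is at most $t^{-1+o(1)}$.

Except with probability $e^{-\Omega(t)}$, every group arrives $\Omega(t)$ times during $[t/2,t]$. If there is no alarm, each $\mu$-optimal arm then has $\Omega(t)$ samples, and each other arm has at least $\lfloor2Q(a)\log(t/2)\rfloor$. Apply Gaussian tail bounds to the arms' independent reward sequences at these deterministic sample sizes. If $\mu'$ changes the mean of a $\mu$-optimal arm, the probability of no alarm is $e^{-\Omega(t)}$. If it does not, then $\mu'$ is confusing, and the probability is at most

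$$t^{-\sum_aQ(a)(\mu'(a)-\mu(a))^2+o(1)}\le t^{-1+o(1)}.\qquad∎$$

In the $K$-armed model, a confusing vector raises some $a\in\mathcal A_{\rm sub}$ by more than $\delta(a)$. So Lemma 4 applies with $Q^g(a)=q^g(a)/\delta(a)^2$ on $\mathcal A_{\rm sub}$ and zero elsewhere, and it yields gains of at least $u_g(q)-\eta$. Combine this with Fact 1 and the mixing argument of Appendix A.1. It follows that $s^g$ is the supremum of the gain of $g$ over consistent policies with nonnegative gains, which is the definition of Baek and Farias.

## Appendix B. Proof of the Lower Bound in Theorem 2

Let $g_1,\dots,g_k$ be a cascade with $k=\tau\ge2$ and distinct arms $a_2,\dots,a_k$. Call the other groups *outsiders*. Throughout, $M\to\infty$ and constants depend only on the topology.

**The instance.** Set $M_1=0$, $M_i=M^{3^{i-2}}$ for $2\le i\le k+1$, and $N=M_{k+1}$. By induction,

$$\prod_{l=2}^{i-1}M_l\le\frac{M_i}{M^2}\qquad(3\le i\le k+1).\tag9$$

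Choose one private arm for each group. Give it mean $-M_i$ for $g_i$, and mean $N$ for an outsider. Give $a_i$ the mean $-M_i-1$, and give every remaining arm the mean $-N$.

Group $g_j$ has access to $a_i$ only if $j\le i$. So the chosen private arms are optimal, $f=0$, and $a_i$ has explorer $g_i$ with $\delta(a_i)=1$. Every group lies on a link, so small positive shares give all groups positive gains.

A link $(g_j,a_i)$ has ratio $t_{ji}=M_i-M_j+1$ and weight $1/t_{ji}$. For large $M$, we have $M_i/2\le t_{ji}\le2M_i$, and every link on $a_i$ has ratio at least $M+1$.

**A weighted budget.** Define

$$P(g_1)=1,\qquad P(g_i)=\min\{t_{ji}P(g_j):j<i,\ g_j\in\mathcal G_{a_i}\}.$$

Give each outsider the value $P^*=\max_iP(g_i)$. Then $P(g)\ge M$ for all $g\ne g_1$. By (9), $P(g_j)=O(M_i/M^2)$ whenever $j<i$ and $i\ge3$. In particular, $P^*=O(N/M^2)$.

By (2), a link with donor $g$ and recipient $h$ contributes

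$$\sigma_e\big[P(g)+q_et_e\big(P(h)-t_eP(g)\big)\big]$$

to $\sum_gP(g)u_g(q)$. On the arms $a_i$ we have $P(h)\le t_eP(g)$, so the contribution is at most $\sigma_eP(g)$. We bound the links as follows.

- The link $(g_1,a_2)$ contributes at most $1/(M+1)$.
- A link $(g_j,a_i)$ with $i\ge3$ contributes at most $2P(g_j)/M_i=O(M^{-2})$.
- A link from an outsider on some $a_i$ contributes at most $P^*/N=O(M^{-2})$.
- On any other arm, $\sigma_e\le\sigma_et_e=1/\delta(a)\le2/N$. Each of its links contributes at most $4P^*/N=O(M^{-2})$.

Hence every split satisfies

$$\sum_gP(g)u_g(q)\le\frac1M+O(M^{-2}).\tag{10}$$

At zero link shares the gains are nonnegative and $P\ge1$, so (10) bounds SYSTEM from above. The link $(g_1,a_2)$ gives $\mathrm{SYSTEM}\ge1/(M+1)$. Thus $\mathrm{SYSTEM}=1/M+O(M^{-2})$.

**The Nash split.** Let $q$ be a Nash split with gains $u$. Its total gain is positive, so (3) gives

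$$\sum_e\sigma_eq_et_e(t_e-1)<\mathrm{SYSTEM}<1.$$

On the arm $a_i$ we have $\sigma_et_e=1$ and $t_e\ge2$. The link shares on $a_i$ therefore sum to less than one. Lemma 1(b) gives $u_{g_j}\le t_{ji}u_{g_i}$ for every link $(g_j,a_i)$. By induction on $i$, we obtain $P(g_i)u_{g_i}\ge u_{g_1}$ for all $i$.

Substituting into (10) yields $k\,u_{g_1}\le1/M+O(M^{-2})$. Since $P(g)\ge M$ for the other groups, (10) also yields $\sum_{g\ne g_1}u_g=O(M^{-2})$. Therefore

$$\mathrm{FAIR}\le\frac1{kM}+O(M^{-2}),$$

and $\rho(\mathcal I)\ge k-o(1)$. Lemma 2 completes the proof. ∎
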